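# Empirical likelihood inference for abundance and one-inflation when the Fisher information is infinite

Claude

*Autonomous unpublished manuscript*

## Abstract

Score tests for one-inflation in capture–recapture data presuppose that the Fisher information for the inflation proportion is finite. Under Poisson regression, it is infinite whenever the linear predictor is normal and nondegenerate. In this paper, we study the semiparametric empirical likelihood (EL) under infinite information, assuming a compact parameter space and a moment condition on the covariates. We show that, as the inflation proportion tends to zero, the log-EL splits into a regular part and a one-parameter mixture likelihood. Allowing for one-inflation then costs no asymptotic efficiency in estimating the abundance $N$. The EL ratio confidence interval has asymptotically correct coverage uniformly up to and including the boundary of no inflation, even after an EL ratio pretest. We also prove that the EL ratio test attains the detection boundary. For a normal linear predictor, this boundary is $N^{-1+o(1)}$, we find its exact constant, and the rescaled estimator of the proportion has a Poisson limit. In the same setting, the score tests have limiting size zero and no limiting power against a proportion $N^{-\gamma}$, for any $\gamma>0$. With a single covariate whose linear predictor has an exponential upper tail, they are inconsistent.

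## 1 Introduction

Capture–recapture studies estimate the size of a population from the numbers of times that its members are observed. Such data often contain too many individuals seen exactly once, and neglecting this can distort the estimate badly (Godwin and Böhning, 2017; Böhning and van der Heijden, 2019). An analysis therefore has to decide whether one-inflation is present and to give an interval for the abundance that is valid in either case.

Liu et al. (2022) addressed both tasks with covariates, extending the empirical likelihood (EL) of Liu et al. (2017, 2018). They obtained a chi-square limit for the EL ratio statistic of abundance and constructed two score tests. Two gaps remain. First, the chi-square limit is proved for a fixed positive inflation proportion. Second, the theory of the score tests requires $E\{1/f_1(X)\}<\infty$, where $f_1(x)$ is the probability of one capture without inflation. Under Poisson regression, $1/f_1=e^{\lambda}/\lambda$ with $\lambda=\exp(\beta^\top x)$, which is doubly exponential in the linear predictor. The requirement thus fails for a normal covariate, including the one in the Poisson simulations of that paper. We ask what happens to the tests and the interval in this situation.

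Infinite information has been studied in other mixture problems. Li et al. (2009) designed a homogeneity test that avoids it. For two fully specified components, Battey et al. (2024) described the null behavior of the likelihood ratio under regular variation, and Ming et al. (2026) proved a universal null tail bound. Ditzhaus and Janssen (2018) characterized detectability and the limits of the likelihood ratio for a simple alternative. Here the components depend on unknown regression coefficients, and the covariate distribution and the population size are also unknown. In regular models, a nuisance parameter near its boundary generally destroys the chi-square limit (Self and Liang, 1987), and uniform coverage needs special constructions (Shedden and Ekvall, 2026). Pretesting causes further nonuniformity (Leeb and Pötscher, 2005).

We work with Poisson regression, a compact parameter space, a moment condition and infinite information. Our contributions are as follows.

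- First, we show that the log-EL separates near the boundary, without any assumption of regular variation. The phenomenon resembles the decoupling of an endpoint parameter found by Smith (1985).
- Second, we deduce that the unmodified EL interval is uniformly valid up to the boundary, with or without an EL ratio pretest.
- Third, we show that the EL ratio test performs asymptotically as well as it would with all other parameters known. It attains the detection boundary. Under a slow variation condition, which covers normal predictors, it also attains the smallest possible limiting sum of error probabilities.
- Fourth, we derive the limiting power of the score tests for a normal predictor. They need an inflation proportion larger than the optimal one by a factor $N^{1-o(1)}$.

Section 2 presents the EL results and Section 3 treats the score tests. Section 4 evaluates the resulting thresholds, and Section 5 contains a discussion. The proofs are in the Supporting Information that follows it.

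## 2 Semiparametric empirical likelihood inference under infinite information

### 2.1 Model and data

Let $(X_i,Y_i)$, $i=1,\dots,N_0$, be independent copies of a covariate $X\in\mathbb R^d$ with distribution $F$ and a number of captures $Y$. We observe the $n$ pairs with $Y_i>0$, labeled $(x_i,y_i)$, $i=1,\dots,n$. Let $f_y=f_y(x;\beta)$ be the Poisson probabilities with mean $\lambda=\exp(\beta^\top x)$. Write $\epsilon$ for the inflation proportion, which is $1-w$ in Liu et al. (2022), and put $\theta=(\beta,\epsilon)$. Both of their models have the form

$$
h(y,x;\theta)=(1-\epsilon)f_y+\epsilon g_y,\qquad g_1=\kappa,\quad g_0=1-\kappa,\quad g_y=0\ \ (y\ge2). \tag{1}
$$

The zero-truncated one-inflated model has $\kappa=1$, and the one-inflated zero-truncated model has $\kappa=1-f_0$. All results below apply to both. The profile log-EL is

$$
\ell(N,\theta)=\log\binom Nn+\sum_{i=1}^n\log h(y_i,x_i;\theta)
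+\max_{\{p_i\}}\Big[(N-n)\log\Big\{\sum_{i=1}^np_ih(0,x_i;\theta)\Big\}+\sum_{i=1}^n\log(np_i)\Big],
$$

where $N\ge n$ is real and $\{p_i\}$ is a probability vector. Let $(\hat N,\hat\beta,\hat\epsilon)$ maximize $\ell$, and let $(\tilde N,\tilde\beta)$ maximize it subject to $\epsilon=0$. The EL ratio statistics for the abundance and for $H_0:\epsilon=0$ are

$$
R(N)=2\{\max\ell-\max_\theta\ell(N,\theta)\},\qquad T=2\{\max\ell-\ell(\tilde N,\tilde\beta,0)\}.
$$

Limits are taken as $N_0\to\infty$, with $F$ and the true coefficient $\beta_0$ fixed. The true proportion $\epsilon_0$ may depend on $N_0$, and $\theta_0=(\beta_0,\epsilon_0)$. Functions written without a parameter are evaluated at the true value. We use three conditions.

**(C1)** The parameter space is $\Theta=\mathcal B\times[0,\bar\epsilon]$, where $0<\bar\epsilon<1$ and $\mathcal B$ is compact and convex with $\beta_0$ in its interior. The matrix $E(XX^\top)$ is nonsingular.

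**(C2)** $E\{L(X)^6\}<\infty$, where $L(x)=(1+\|x\|)\sup_{\beta\in\mathcal B}\exp|\beta^\top x|$.

**(C3)** $E\{1/f_1(X)\}=\infty$.

Given (C2), condition (C3) says that the information for $\epsilon$ at zero is infinite. An intercept with normal covariates satisfies (C2) for every compact $\mathcal B$. It satisfies (C3) whenever $\beta_0^\top X$ is not constant.

### 2.2 Separation of the log-EL

Let $Z_i=g_{Y_i}(X_i)/f_{Y_i}(X_i)$. An oracle who knew $N_0$, $\beta_0$ and $F$ would use the concave log-likelihood ratio

$$
K(\epsilon)=\sum_{i=1}^{N_0}\log(1-\epsilon+\epsilon Z_i).
$$

For the other parameters, put $u=N_0^{1/2}(\beta-\beta_0)$, $v=N_0^{-1/2}(N-N_0)$ and $z=(u^\top,v)^\top$. Define

$$
\nu=E\Big(\frac1{e^\lambda-1}\Big),\qquad m=-E\Big(\frac{\lambda X}{e^\lambda-1}\Big),\qquad J=E\Big\{\Big(\lambda-\frac{\lambda^2}{e^\lambda-1}\Big)XX^\top\Big\}.
$$

Let $W$ be the positive definite matrix with $z^\top Wz=u^\top Ju+(v-m^\top u)^2/\nu$.

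**Theorem 1.** *Suppose that (C1)–(C3) hold and $\epsilon_0\to0$. There are constants $\delta=\delta_{N_0}\to0$ and random vectors $\Delta\overset d\to{\rm N}(0,W)$ with the following properties. Let $\mathcal A$ be the set of parameters with*

$$
|N-N_0|\le N_0^{5/8},\qquad\|\beta-\beta_0\|\le N_0^{-2/5},\qquad|\epsilon-\epsilon_0|\le\delta N_0^{-1/2}.
$$

*(a) The supremum of $\ell(N,\theta)-\ell(N_0,\theta_0)$ outside $\mathcal A$ tends to $-\infty$ in probability. So does the supremum of $K(\epsilon)-K(\epsilon_0)$ over $|\epsilon-\epsilon_0|>\delta N_0^{-1/2}$.*

*(b) Uniformly on $\mathcal A$,*

$$
\ell(N,\theta)-\ell(N_0,\theta_0)=z^\top\Delta-\tfrac12z^\top Wz+K(\epsilon)-K(\epsilon_0)+o_p(1+\|z\|^2).
$$

The separation occurs because the cross-information between $\epsilon$ and $(N,\beta)$ stays finite while the information for $\epsilon$ diverges.

### 2.3 Abundance estimation

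Let $\tilde R(N)$ be the EL ratio function computed with $\epsilon$ fixed at zero. For a critical value $x>0$, define the pretest statistic $R_x(N)$ as $\tilde R(N)$ if $T<x$ and as $R(N)$ otherwise.

**Theorem 2.** *Suppose that (C1)–(C3) hold, and fix $\epsilon_1<\bar\epsilon$, $x>0$ and $a\in(0,1)$.*

*(a) If $\epsilon_0\to0$, then $\hat\epsilon-\epsilon_0=o_p(N_0^{-1/2})$ and*

$$
N_0^{1/2}(\hat N/N_0-1)\overset d\to{\rm N}(0,\ \nu+m^\top J^{-1}m).
$$

*Moreover, $\hat N$ is within $o_p(N_0^{1/2})$ of the maximum EL estimator that uses the true $\epsilon_0$.*

*(b) With $\chi_1^2(1-a)$ denoting the $(1-a)$ quantile of $\chi^2_1$,*

$$
\sup_{0\le\epsilon_0\le\epsilon_1}\big|{\rm pr}\{R(N_0)\le\chi_1^2(1-a)\}-(1-a)\big|\to0 .
$$

*(c) Part (b) remains true with $R_x$ in place of $R$.*

In particular, if there is no inflation, $\hat N$ and $\tilde N$ are asymptotically equivalent. Part (c) holds because $T$ detects any inflation large enough to affect the interval.

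### 2.4 EL ratio test for the existence of one-inflation

Define $I(\epsilon)=E[1/\{\epsilon+f_1(X)\}]$. Under (C3), $I(\epsilon)\to\infty$ as $\epsilon\to0$.

**Theorem 3.** *Suppose that (C1)–(C3) hold.*

*(a) If $\epsilon_0\to0$, then $\min(T,x)=\min\{2\max_\epsilon K(\epsilon),x\}+o_p(1)$ for every $x>0$.*

*(b) Under $H_0$, $\limsup{\rm pr}(T\ge x)\le e^{-x/2}$ for every $x>0$.*

*(c) If $N_0\epsilon_0^2I(\epsilon_0)\to\infty$, then $T\to\infty$ in probability.*

*(d) If $N_0\epsilon_0^2I(\epsilon_0)\to0$, then the power minus the size of every test tends to zero, even if $N_0$, $\beta_0$ and $F$ are known.*

Thus rejecting when $T\ge2\log(1/a)$ has asymptotic level $a$ and attains the detection boundary without knowledge of $F$. This boundary is always $o(N_0^{-1/2})$.

A sharper description is available when $G(\epsilon)={\rm pr}\{f_1(X)\le\epsilon\}$ varies slowly at zero. This means that $G>0$ and $G(s\epsilon)/G(\epsilon)\to1$ as $\epsilon\to0$ for every $s>0$. It implies (C3), because $E(1/f_1)\ge G(\epsilon)/\epsilon\to\infty$.

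**Theorem 4.** *Suppose that (C1) and (C2) hold and that $G$ varies slowly at zero. Let $\epsilon_*$ satisfy $N_0\epsilon_*G(\epsilon_*)\to1$, and let $\epsilon_0/\epsilon_*\to\tau\in[0,\infty)$.*

*(a) $\hat\epsilon/\epsilon_*$ converges in distribution to a Poisson variable with mean $\tau$.*

*(b) ${\rm pr}(T\ge x)\to1-e^{-\tau}$ for every $x>0$.*

*(c) Any test of asymptotic level $a$ has limiting power at most $1-(1-a)e^{-\tau}$. Hence the EL ratio test, with any fixed positive critical value, attains the smallest limiting sum of error probabilities, namely $e^{-\tau}$.*

We apply this to two families of linear predictors.

**(N)** $\beta_0^\top X\sim{\rm N}(\mu,\sigma^2)$ with $\sigma>0$.

**(E)** $X=(1,X_1)^\top$ with $X_1$ scalar, and ${\rm pr}(\beta_0^\top X>t)\sim C_0e^{-\gamma t}$ as $t\to\infty$ for some $C_0,\gamma>0$.

A Laplace or logistic covariate with a small nonzero slope satisfies (E), and it satisfies (C2) if $\mathcal B$ is small enough.

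**Corollary 1.** *Under (C1), (C2) and either (N) or (E), Theorem 4 holds with*

$$
\epsilon_*=1/[N_0\,{\rm pr}\{\lambda(X)>\log N_0\}].
$$

*This equals $N_0^{-1}\exp[\{1+o(1)\}(\log\log N_0)^2/(2\sigma^2)]$ under (N). It is asymptotic to $(\log N_0)^\gamma/(C_0N_0)$ under (E).*

In these cases the evidence for inflation is a single individual who was expected to be caught more than $\log N_0$ times and was caught once.

## 3 Score tests for the existence of one-inflation

Write $\tilde f_{yi}=f_y(x_i;\tilde\beta)$. The two score statistics of Liu et al. (2022) have the form

$$
S=\frac{\tilde N-\sum_{y_i=1}1/\tilde f_{1i}}{\big[\sum_{i=1}^n1/\{\tilde f_{1i}(1-\tilde f_{0i})\}+O_p(N_0)\big]^{1/2}},\qquad
S_e=\frac{n-\sum_{y_i=1}(1-\tilde f_{0i})/\tilde f_{1i}}{\big[\sum_{i=1}^n(1-\tilde f_{0i})/\tilde f_{1i}+O_p(N_0)\big]^{1/2}}. \tag{2}
$$

The $O_p(N_0)$ terms hold the remaining parts of the variance estimators, such as the correction for estimating the null parameters. We take (2) as the definition, so their exact form is immaterial. At level $a<1/2$, a test rejects when its statistic is at most the $a$ quantile of ${\rm N}(0,1)$.

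**Theorem 5.** *Suppose that (C1) and (C2) hold, with data from either model in (1). The following statements hold for both $S$ and $S_e$, at every level $a\in(0,1/2)$.*

*(a) Under (N), put*

$$
\epsilon_{\rm s}=\exp\Big\{-\frac{\log2}{\sigma}(2\log N_0)^{1/2}+\frac{(\log2)^2}{2\sigma^2}\Big\}.
$$

*If $\epsilon_0/\epsilon_{\rm s}\to\tau\in[0,\infty)$, the rejection probability tends to $\tau/(1+\tau)$.*

*(b) Under (E), the rejection probability tends to zero whenever $\epsilon_0\to0$. Consequently, the test is inconsistent against every sufficiently small fixed $\epsilon_0>0$.*

Taking $\tau=0$ in (a) shows that the size tends to zero, as does the power against $\epsilon_0=N_0^{-b}$ for any $b>0$. By Theorem 3 and Corollary 1, the EL ratio test is consistent for every $b<1$.

The constant $\log2$ has a simple origin. On the logarithmic scale, the denominator in (2) behaves like half of the largest capture rate. The test therefore rejects essentially only if someone whose rate exceeds half the maximum is caught exactly once. Score tests are known to fail when standardized by observed information (Freedman, 2007); the failure here occurs with expected information.

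## 4 Numerical illustration

Table 1 evaluates the two thresholds for a linear predictor distributed as ${\rm N}(0.3,1)$. The entries come from the asymptotic formulas. They are not simulation results.

**Table 1.** Thresholds of the EL ratio test and the score tests.

| $N_0$ | $\epsilon_*$ | $\epsilon_{\rm s}$ |
|---|---|---|
| $500$ | 0.032 | 0.110 |
| $10^4$ | 0.0036 | 0.065 |
| $10^6$ | 0.00010 | 0.033 |

In Scenario A of Liu et al. (2022), reading ${\rm N}(18,5)$ as having variance 5, the predictor has mean 0.3 and variance 0.05. At $N_0=500$, the expected number of individuals with $\lambda>\log N_0$ is about $2\times10^{-9}$. With variance 1 it is about 32. Their accurate type I error rates are thus compatible with Theorem 5, since samples of that size almost never reach the relevant tail.

## 5 Discussion

Under (C1)–(C3), our results support fitting the one-inflated model without a pretest, and using $T$ when a test is wanted.

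The limits are for fixed $F$ and $\beta_0$, and convergence can be very slow when the predictor has a small variance. They also rely on the Poisson model being correct for individuals with high capture rates. Overdispersion among those individuals could be mistaken for inflation. Binomial regression is different, because there $1/f_1$ grows only exponentially in the predictor and normal covariates give finite information. An approximation that covers the transition between finite and infinite information remains to be found.

## Supporting Information

### S1 Preliminary lemmas

Conditions (C1) and (C2) are assumed throughout. By passing to subsequences, we may assume that $\epsilon_0$ converges. Positive constants $c$ and $C$ may change from line to line, and "w.p.a.1" means with probability approaching one. Put

$$
\pi(x;\theta)=1-h(0,x;\theta),\qquad p(y\mid x;\theta)=h(y,x;\theta)/\pi(x;\theta),\qquad \rho=f_1/\kappa\le1,
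$$

$$
\ell_c(\theta)=\sum_{i=1}^n\log p(y_i\mid x_i;\theta),\qquad H(\theta)=\sum_{i=1}^n1/\pi(x_i;\theta),\qquad\ell^*=\ell(N_0,\theta_0).
$$

Let $\mathcal N$ be the set of parameters with $|N-N_0|\le N_0^{5/8}$, $\|\beta-\beta_0\|\le N_0^{-2/5}$ and $|\epsilon-\epsilon_0|\le N_0^{-2/5}$.

With $L_i=L(X_i)$, (C2) gives $\max_iL_i=o_p(N_0^{1/6})$. Since $\mathcal B$ contains a ball, $\max_i\|X_i\|=O_p(\log N_0)$.

As functions of $\eta=\beta^\top x$, each of $\phi=1,\ f_1,\ 1-f_0$ satisfies $|\partial_\eta^k\phi|\le C(1+\lambda)^k\phi$ for $k\le3$. This property passes to nonnegative combinations, and hence to $h(1,x;\theta)$ and $\pi$. Also $\pi\ge1-f_0\ge\lambda/(1+\lambda)$. Therefore, uniformly on $\Theta$ and for $1\le k\le3$,

$$
\pi^{-1}\le2L,\quad|\partial_\epsilon\pi|\le1,\quad\|\partial_\beta^k\log p\|\le C(1+y)L^k,\quad\|\partial_\beta^k\pi^{-1}\|\le CL^{k+1},\quad\|\partial_\beta\log\rho\|\le CL. \tag{S1}
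$$

If $\epsilon$ is bounded away from zero, the bounds for $\log p$ and $\pi^{-1}$ also hold for derivatives in $\theta$. The reason is that $h(1,x;\theta)$ and $\pi$ are affine in $\epsilon$, with both mixture weights bounded below. We also use $E\{(1+Y)^2\mid X\}\le CL^2$.

Each individual contributes an expected value of one to $H(\theta_0)$. Thus $H(\theta_0)-N_0=O_p(N_0^{1/2})$, and (S1) gives $H(\theta)-N_0=O_p(N_0^{3/5})$ uniformly on $\mathcal N$.

The first lemma is an exact form of the familiar closeness of full and conditional likelihoods (Sanathanan, 1972).

**Lemma 1.** *We have $\ell(N,\theta)=\ell_c(\theta)+B(N)-D(N,\theta)$ with $D\ge0$, where:*

*(a) $|B(N)|\le C\log N_0$ for all $N$, and $B(N)-B(N_0)=o_p(1)$ uniformly on $\mathcal N$;*

*(b) $D(N,\theta)\ge N_0^{-2/5}|N-H(\theta)|-O_p(N_0^{1/5})$ uniformly in $(N,\theta)$;*

*(c) $D(N,\theta)=\{1+o_p(1)\}\{N-H(\theta)\}^2/(2N_0\nu)$ uniformly on $\mathcal N$, with $\nu=\lim E\{(1-\pi)/\pi\}$.*

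*Proof.* Let $\pi_i=\pi(x_i;\theta)$, $q_i=1-\pi_i$ and $\alpha=\sum p_iq_i$, and take $N>n$. For any $t$ with $e^t\max q_i<1$, we have $\sum p_i(1-e^tq_i)+e^t\alpha=1$. Jensen's inequality gives

$$
\sum_{i=1}^n\log\{p_i(1-e^tq_i)\}+(N-n)\log(e^t\alpha)\le-n\log N+(N-n)\log(1-n/N).
$$

Equality holds when $t$ solves $\sum e^tq_i/(1-e^tq_i)=N-n$ and $p_i=1/\{N(1-e^tq_i)\}$. This proves the identity, with

$$
B(N)=\log\binom Nn+n\log\frac nN+(N-n)\log\Big(1-\frac nN\Big),
$$

$$
D(N,\theta)=\sup_t\{(N-n)t-\psi(t)\},\qquad\psi(t)=\sum_{i=1}^n\log\frac{\pi_i}{1-e^tq_i}.
$$

The case $N=n$ follows by letting $t\to-\infty$.

Let $s(x)=\log\Gamma(x+1)-x\log x+x$, so that $B(N)=s(N)-s(n)-s(N-n)$. By Stirling's formula, $s(x)=\frac12\log(1+x)+O(1)$ on $[0,\infty)$, and $s(x)=\frac12\log(2\pi x)+o(1)$ as $x\to\infty$. Since $n/N_0$ has a limit in $(0,1)$, (a) follows.

Next, $\psi(0)=0$ and $\psi'(0)=H(\theta)-n$. Because $\max_i\pi_i^{-1}=o_p(N_0^{1/6})$,

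$$
\psi''(t)=\{1+o_p(1)\}\sum_iq_i/\pi_i^2\qquad\text{uniformly for }|t|\le N_0^{-1/3},\ \theta\in\Theta .
$$

By (S1), the sum is $O_p(N_0)$ on $\Theta$ and $N_0\{\nu+o_p(1)\}$ on $\mathcal N$. Taking $t=\pm N_0^{-2/5}$ gives (b). On $\mathcal N$ we have $N-H(\theta)=O_p(N_0^{5/8})$, so convexity of $\psi$ puts the maximizing $t$ inside $|t|\le N_0^{-1/3}$ w.p.a.1. This gives (c). ∎

**Lemma 2.** *W.p.a.1, for all $(N,\theta)$,*

$$
\ell(N,\theta)-\ell^*\le C\log N_0-cN_0\|\theta-\theta_0\|^2-D(N,\theta). \tag{S2}
$$

*Consequently, the supremum of $\ell-\ell^*$ outside $\mathcal N$ tends to $-\infty$ in probability.*

*Proof.* We use the standard root-likelihood argument (see, e.g., Wong and Shen, 1995). Choose a ball $\mathcal K$ with $E\{XX^\top1(X\in\mathcal K)\}$ nonsingular. On $\mathcal K\times\Theta$, the probabilities $p(y)=p(y\mid x;\theta)$, $y=1,2,3$, are bounded away from zero. Moreover,

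$$
\beta^\top x=\log\{3p(3)/p(2)\},\qquad\epsilon/(1-\epsilon)=\{f_2\,p(1)/p(2)-f_1\}/\kappa .
$$

So $(\beta^\top x,\epsilon)$ is a Lipschitz function of these three probabilities. It follows that

$$
E\exp[\{\ell_c(\theta)-\ell_c(\theta_0)\}/2]=\Big[1-\tfrac12E\Big\{\pi(X)\sum_{y\ge1}\big(p(y\mid X;\theta)^{1/2}-p(y\mid X)^{1/2}\big)^2\Big\}\Big]^{N_0}\le e^{-cN_0\|\theta-\theta_0\|^2}.
$$

Take a product grid in $\Theta$ of mesh $N_0^{-2}$ that includes $\epsilon=\bar\epsilon$. It has polynomially many points. By Markov's inequality and a union bound, w.p.a.1 every grid point satisfies

$$
\ell_c(\theta)-\ell_c(\theta_0)\le C\log N_0-cN_0\|\theta-\theta_0\|^2 .
$$

Round an arbitrary $\theta$ to a nearby grid point $\theta'$ with $\epsilon'\ge\epsilon$. We have $h(\cdot;\beta,\epsilon)\le h(\cdot;\beta,\epsilon')(1-\epsilon)/(1-\epsilon')$. Together with (S1), this gives

$$
\ell_c(\theta)\le\ell_c(\theta')+CN_0^{-2}\sum_i(1+Y_i)L_i=\ell_c(\theta')+o_p(1).
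$$

The bound therefore holds on all of $\Theta$. Since $D(N_0,\theta_0)=O_p(1)$ by Lemma 1(c), Lemma 1(a) yields (S2).

If $\theta$ violates the constraints of $\mathcal N$, the quadratic term in (S2) is at most $-cN_0^{1/5}$. If only $N$ violates them, Lemma 1(b) gives $D\ge N_0^{9/40}/2-O_p(N_0^{1/5})$. ∎

**Lemma 3.** *If $\epsilon_0\to0$, then uniformly on $\mathcal N$,*

$$
\ell(N,\beta,\epsilon_0)-\ell^*=Q(z)+o_p(1+\|z\|^2),\qquad Q(z)=z^\top\Delta-\tfrac12z^\top Wz,
$$

*with $\Delta\overset d\to{\rm N}(0,W)$. If $\lim\epsilon_0\in(0,\bar\epsilon)$, the same holds for $\ell(N,\theta)-\ell^*$ with $u=N_0^{1/2}(\theta-\theta_0)$ and some positive definite $W$.*

*Proof.* Let $\partial$ denote the derivative in $\beta$ in the first case and in $\theta$ in the second. Put $\Delta_1=N_0^{-1/2}\partial\ell_c(\theta_0)$ and $\Delta_2=N_0^{-1/2}\{H(\theta_0)-N_0\}$. Let

$$
J=\lim E\{1(Y>0)\,\partial\log p\,(\partial\log p)^\top\},\qquad m=-\lim E(\partial\log\pi).
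$$

These limits exist by (S1) and dominated convergence, since $h\le f+g$. When $\epsilon_0\to0$, $J$, $m$ and $\nu$ are the quantities in Section 2.2. The matrix $J$ is positive definite: a direction with vanishing score leaves $p(1),p(2),p(3)$ stationary, so it is zero by the inversion formulas in Lemma 2.

The conditional score has mean zero given $X$ and $Y>0$, so $\Delta_1$ and $\Delta_2$ are uncorrelated. The same domination verifies Lindeberg's condition. Hence $(\Delta_1,\Delta_2)$ is asymptotically normal with covariance ${\rm diag}(J,\nu)$.

Taylor's theorem, (S1) and Chebyshev's inequality give, uniformly on $\mathcal N$ (with $\epsilon=\epsilon_0$ in the first case),

$$
\ell_c(\theta)-\ell_c(\theta_0)=u^\top\Delta_1-\tfrac12u^\top Ju+o_p(\|u\|^2),
$$

$$
N_0^{-1/2}\{N-H(\theta)\}=v-\Delta_2-m^\top u+o_p(\|u\|).
$$

Substitution into Lemma 1 proves the expansion, with $z^\top\Delta=u^\top\Delta_1+(v-m^\top u)\Delta_2/\nu$. The limiting variance of this linear form is $z^\top Wz$. ∎

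**Lemma 4.** *Let $A(\epsilon,\epsilon')=E\sum_{y\ge0}\{h(y,X;\beta_0,\epsilon)h(y,X;\beta_0,\epsilon')\}^{1/2}$. Then $1-A(\epsilon,0)\le C\epsilon^2I(\epsilon)$. Under (C3), for all sufficiently small $b$ and all $\epsilon,\epsilon'\in[0,b]$,*

$$
1-A(\epsilon,\epsilon')\ge c(\epsilon-\epsilon')^2I(b).
$$

*Proof.* The quantity $2(1-A)$ is the expected sum of squared differences of root probabilities.

For the upper bound, use $(h^{1/2}-f^{1/2})^2\le(h-f)^2/(h+f)$. The term $y=1$ is at most $\epsilon^2\kappa^2/(f_1+\epsilon\kappa)\le\epsilon^2/(f_1+\epsilon)$. The other terms sum to at most $\epsilon^2$, because $g_y\le f_y$ for $y\ne1$. Finally, $I(\epsilon)\ge1/2$.

For the lower bound, the term $y=1$ is at least $(\epsilon-\epsilon')^2(\kappa-f_1)^2/\{4(f_1+b)\}$. On $\{\lambda\ge1\}$ we have $\kappa-f_1\ge1-2/e$. The set $\{\lambda<1\}$ contributes at most $eE(1/\lambda)<\infty$ to $I(b)$, whereas $I(b)\to\infty$ as $b\to0$. ∎

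### S2 Proof of Theorem 1

Put $t=N_0^{1/2}(\epsilon-\epsilon_0)$, $I_*=I(\epsilon_0+N_0^{-2/5})$ and $\delta=I_*^{-1/4}$. By (C3), $I_*\to\infty$.

*Step 1: the interaction.* We have $h(0,x;\theta)=(1-\epsilon+\epsilon\zeta)f_0$, where $\zeta=0$ in the first model and $\zeta=1$ in the second. The definition of $\ell$ therefore gives the exact identity

$$
\ell(N,\beta,\epsilon)-\ell(N,\beta,\epsilon_0)=K(\epsilon)-K(\epsilon_0)+r,
$$

where

$$
r=\sum_{y_i=1}\big[\varphi\{\rho(x_i;\beta)\}-\varphi\{\rho(x_i;\beta_0)\}\big]+(N-N_0)\log\frac{1-\epsilon+\epsilon\zeta}{1-\epsilon_0+\epsilon_0\zeta},\qquad
\varphi(\rho)=\log\frac{(1-\epsilon)\rho+\epsilon}{(1-\epsilon_0)\rho+\epsilon_0}.
$$

The last term of $r$ is at most $C|v||t|$ in absolute value. Since $\rho\le1$,

$$
\Big|\frac{d\varphi}{d\log\rho}\Big|=\frac{\rho\,|\epsilon-\epsilon_0|}{\{(1-\epsilon)\rho+\epsilon\}\{(1-\epsilon_0)\rho+\epsilon_0\}}\le\frac{|\epsilon-\epsilon_0|}{(1-\epsilon_0)\rho+\epsilon_0}.
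$$

By (S1), $|\log\rho(x_i;\beta)-\log\rho(x_i;\beta_0)|\le CL_i\|\beta-\beta_0\|$. W.p.a.1, this is at most $\log2$ for all $i$ throughout $\mathcal N$. The sum in $r$ is then bounded by

$$
C|t|\,\|u\|\,\frac1{N_0}\sum_{i=1}^{N_0}\frac{L_i1(Y_i=1)}{(1-\epsilon_0)\rho(X_i)+\epsilon_0}.
$$

Now ${\rm pr}(Y=1\mid X)=\kappa\{(1-\epsilon_0)\rho+\epsilon_0\}$, so the average has expectation $E(\kappa L)<\infty$. Thus, uniformly on $\mathcal N$,

$$
|r|\le O_p(1)|t|\,\|z\|\le I_*^{1/4}t^2+O_p(I_*^{-1/4})\|z\|^2. \tag{S3}
$$

On $\mathcal A$ we have $I_*^{1/4}t^2\le I_*^{-1/4}$. Part (b) follows from Lemma 3.

*Step 2: decay of $K$.* The difference $K(\epsilon)-K(\epsilon_0)$ is a log-likelihood ratio for $N_0$ independent individuals. For $|\epsilon-\epsilon_0|\le N_0^{-2/5}$, Lemma 4 gives

$$
E\exp[\{K(\epsilon)-K(\epsilon_0)\}/2]=A(\epsilon,\epsilon_0)^{N_0}\le e^{-cI_*t^2}.
$$

Hence $K(\epsilon)-K(\epsilon_0)\le-cI_*t^2$ except with probability at most $e^{-cI_*t^2/2}$. Apply this at all feasible points $t=\pm2^j\delta$, $j\ge0$, in that range. The total exceptional probability is at most $2\sum_j\exp(-c4^jI_*^{1/2}/2)$, which tends to zero. By concavity, w.p.a.1,

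$$
K(\epsilon)-K(\epsilon_0)\le-cI_*t^2/4\qquad\text{whenever }\delta<|t|\le N_0^{1/10},
$$

and $K(\epsilon)-K(\epsilon_0)\le-cI_*^{1/2}$ whenever $|t|>\delta$. This proves the second assertion of (a).

With (S3) and Lemma 3, we also obtain $\ell-\ell^*\le O_p(1)-cI_*^{1/2}/8$ on $\mathcal N\setminus\mathcal A$. Lemma 2 covers the complement of $\mathcal N$. ∎

### S3 Proof of Theorem 2

Suppose first that $\epsilon_0\to0$. Since $W$ is positive definite and $\Delta=O_p(1)$, Theorem 1 allows $Q$ and $K$ to be maximized separately. It gives $|\hat\epsilon-\epsilon_0|\le\delta N_0^{-1/2}$ w.p.a.1, together with

$$
\max\ell-\ell^*=\max Q+\max K-K(\epsilon_0)+o_p(1), \tag{S4}
$$

$$
\hat z=W^{-1}\Delta+o_p(1),\qquad K(\hat\epsilon)=\max K+o_p(1). \tag{S5}
$$

The maximizer with $\epsilon$ fixed at $\epsilon_0$ satisfies the same expansion for $z$. The last diagonal entry of $W^{-1}$ is $\nu+m^\top J^{-1}m$, which proves (a).

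Maximizing with $v=0$ gives the analogue of (S4), with the same $K$ terms. These cancel in $R(N_0)$, so

$$
R(N_0)=2\{\max Q-\max_{v=0}Q\}+o_p(1)\overset d\to\chi_1^2. \tag{S6}
$$

If $\lim\epsilon_0\in(0,\epsilon_1]$, then (S6) follows directly from Lemmas 2 and 3. Every sequence in $[0,\epsilon_1]$ has a convergent subsequence, so (b) holds.

For (c), it suffices to show that $\tilde R(N_0)=R(N_0)+o_p(1)$ on the event $\{T<x\}$. If $\lim\epsilon_0>0$, Lemma 2 gives $T\to\infty$, and there is nothing to prove.

If $\epsilon_0\to0$, then on this event $\ell(\tilde N,\tilde\beta,0)\ge\ell^*-x/2$. By Theorem 1, apart from an event of vanishing probability, $(\tilde N,\tilde\beta,0)\in\mathcal A$ and $K(0)-K(\epsilon_0)\ge-O_p(1)$. Since $\ell(N_0,\beta_0,0)-\ell^*=K(0)-K(\epsilon_0)$, both maxima defining $\tilde R(N_0)$ are attained in $\mathcal A$. Theorem 1(b) now gives the expansion (S6) for $\tilde R(N_0)$. ∎

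### S4 Proof of Theorem 3

(a) Write $T^\circ=2\max K$, and note that $K(0)=0$. Along a subsequence with $\epsilon_0>\delta N_0^{-1/2}$, Theorem 1(a) shows that both $T$ and $T^\circ$ diverge.

Otherwise, the maximum of $\ell-\ell^*$ over $\mathcal A\cap\{\epsilon=0\}$ is $\max Q-K(\epsilon_0)+o_p(1)$, and its supremum outside $\mathcal A$ tends to $-\infty$. By (S4) and $\max\ell\ge\ell^*$, the statistic $T$ is the minimum of $T^\circ+o_p(1)$ and a variable that tends to $+\infty$.

(b) We use Theorem 3.3 of Ming et al. (2026). It implies that independent nonnegative variables $Z_i$ with means at most one satisfy

$$
{\rm pr}\Big\{\sup_{0\le\epsilon\le1}\prod_i(1-\epsilon+\epsilon Z_i)\ge s\Big\}\le1/s\qquad(s>0).
$$

Under $H_0$, $E(Z_i)=1$, so ${\rm pr}(T^\circ\ge x)\le e^{-x/2}$. Now apply (a).

(c) If $\lim\epsilon_0>0$, use Lemma 2. If $\epsilon_0\to0$, Markov's inequality and Lemma 4 give ${\rm pr}\{K(\epsilon_0)\le x\}\le e^{x/2}A(\epsilon_0,0)^{N_0}\to0$ for every $x$. Since $T^\circ\ge2K(\epsilon_0)$, (a) applies.

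(d) Lemma 4 gives $A(\epsilon_0,0)^{N_0}\to1$. Hence the total variation distance between the null and alternative laws of the complete data tends to zero. ∎

### S5 Proofs of Theorem 4 and Corollary 1

Subscripts $f$ and $g$ indicate that $Y$ is drawn from the corresponding component of (1). For $b>1$, put

$$
G_1(b)={\rm pr}_g(Z>b)=E\{\kappa1(\rho<1/b)\}.
$$

Clearly $G_1(b)\le G(1/b)$. On $\{f_1\le1/(2b),\ \lambda\ge1\}$, $\kappa$ tends uniformly to one as $b\to\infty$, and so $\rho<1/b$ for large $b$. The event $\{f_1\le1/(2b),\ \lambda<1\}$ has probability $O(1/b)$ by Markov's inequality. Thus $G_1(b)\sim G(1/b)$, and $G_1$ varies slowly at infinity.

Since $Z$ is the density ratio, $E_f\{Z1(Z>b)\}=G_1(b)$. Two further estimates are needed:

$$
E_f\{Z^21(Z\le b)\}=E_g\{Z1(Z\le b)\}=\int_0^b\{{\rm pr}_g(Z>s)-G_1(b)\}\,ds=o\{bG_1(b)\}, \tag{S7}
$$

$$
{\rm pr}_f(Z>b)=E_g\{Z^{-1}1(Z>b)\}=o\{G_1(b)/b\}. \tag{S8}
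$$

The first is Karamata's theorem, $\int_0^b{\rm pr}_g(Z>s)\,ds\sim bG_1(b)$. For the second, bound the expectation by $\{G_1(b)-G_1(Mb)\}/b+G_1(Mb)/(Mb)$, and let $b$ and then $M$ tend to infinity.

Take $b=1/\epsilon_*$, so that $N_0G_1(b)/b\to1$. Let $k$ count the individuals with $Z_i>b$. It is binomial with mean

$$
N_0\{(1-\epsilon_0){\rm pr}_f(Z>b)+\epsilon_0G_1(b)\}\to\tau,
$$

so it has a Poisson$(\tau)$ limit. The mean has the same limit when $b$ is replaced by $Mb$, for any fixed $M>1$. Hence, for these $k$ individuals, the smallest $\epsilon_*Z_i$ tends to infinity in probability.

For the others, put $\xi_i=\epsilon_*(Z_i-1)1(Z_i\le b)$. From (S7), (S8), $bG_1(b)\to\infty$ and $\epsilon_0b=O(1)$,

$$
N_0E(\xi_1)=N_0\epsilon_*[-G_1(b)\{1+o(1)\}+\epsilon_0\,o\{bG_1(b)\}]\to-1,
$$

$$
N_0E(\xi_1^2)\le N_0\epsilon_*^2(1+\epsilon_0b)\,o\{bG_1(b)\}\to0.
$$

Thus $\sum\xi_i\to-1$ and $\sum\xi_i^2\to0$ in probability. It follows that

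$$
K(s\epsilon_*)=k\log s-s+\sum_{Z_i>b}\log(\epsilon_*Z_i)+o_p(1) \tag{S9}
$$

uniformly for $s$ in compact subsets of $(0,\infty)$. When $k=0$, the right-hand side is $-s+o_p(1)$, and the expansion is also uniform near $s=0$.

The function $k\log s-s$ is maximized at $s=k$. Concavity of $K$ and (S5) give $\hat\epsilon/\epsilon_*=k+o_p(1)$, proving (a). By (S9), $T^\circ\to0$ on $\{k=0\}$ and $T^\circ\to\infty$ on $\{k\ge1\}$. Theorem 3(a) then gives (b).

Under $H_0$, $k=0$ w.p.a.1, so the log-likelihood ratio $K$ at the alternative tends to $-\tau$. For a test function $\phi$, its type II error is $E_{H_0}\{e^{K}(1-\phi)\}\ge e^{-\tau}E_{H_0}(1-\phi)-o(1)$. This proves (c). ∎

For Corollary 1, put $y=\log(1/\epsilon)$. On $\{\lambda\ge1\}$, the inequality $f_1\le\epsilon$ means that $\lambda$ is at least a root of size $y+O(\log y)$. The set $\{\lambda<1\}$ contributes $O(\epsilon)$ to $G(\epsilon)$.

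Under (E), and by Mills' ratio under (N), ${\rm pr}(\lambda>y')\sim{\rm pr}(\lambda>y)$ whenever $y'=y+O(\log^2y)$. Hence $G(\epsilon)\sim{\rm pr}\{\lambda>\log(1/\epsilon)\}$, which varies slowly. For the stated $\epsilon_*$, we have $\log(1/\epsilon_*)=\log N_0+O\{(\log\log N_0)^2\}$. Therefore $N_0\epsilon_*G(\epsilon_*)\to1$. ∎

### S6 Proof of Theorem 5

*Step 1: the null fit.* Since $E_f(Z)=1$ and $\log(1+Z)\le CL$,

$$
E\sum_i\log(1+\epsilon_0Z_i)\le N_0\{\epsilon_0+\epsilon_0E_g\log(1+Z)\}\le CN_0\epsilon_0 .
$$

Thus $K(\epsilon_0)\le O_p(N_0\epsilon_0)$. Also $\ell(\tilde N,\tilde\beta,0)\ge\ell(N_0,\beta_0,0)=\ell^*-K(\epsilon_0)$. From (S2) and Lemma 1(b),

$$
\|\tilde\beta-\beta_0\|^2=O_p(\epsilon_0+N_0^{-1}\log N_0),\qquad\tilde N=O_p(N_0^2). \tag{S10}
$$

*Step 2: reduction to two maxima.* Let $\lambda_{\max}$ be the largest true rate in the population, and let $\lambda_{\rm one}$ be the largest among individuals with $Y_i=1$. Define $\tilde\lambda_{\max}$ and $\tilde\lambda_{\rm one}$ from the fitted rates of the captured individuals.

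Under (N) or (E), $\lambda_{\max}$ exceeds every power of $\log N_0$ w.p.a.1, and the individual attaining it is captured w.p.a.1. Each fitted rate lies in $[1/L_i,L_i]$, and $1-\tilde f_{0i}\in[1/(2L_i),1]$. Provided that $\tilde\lambda_{\max}/\log N_0\to\infty$, which Steps 3 and 4 confirm, either statistic in (2) equals

$$
\frac{O_p(N_0^2)-\exp\{\tilde\lambda_{\rm one}+O_p(\log N_0)\}}{\exp\{\tilde\lambda_{\max}/2+O_p(\log N_0)\}}. \tag{S11}
$$

For $1/3\le r\le1$, let $M(r)$ count the individuals with $\lambda_i\ge r\lambda_{\max}$. We have $|h(1,X_i)-\epsilon_0|\le(1+\lambda_i)e^{-\lambda_i}$, and the sum of these errors over those individuals is $o_p(1)$. Conditioning on all the covariates gives

$$
{\rm pr}(\lambda_{\rm one}<r\lambda_{\max})=E\{(1-\epsilon_0)^{M(r)}\}+o(1). \tag{S12}
$$

*Step 3: the normal case.* Here $\epsilon_0=O(\epsilon_{\rm s})$ decreases faster than every negative power of $\log N_0$. By (S10), $\max_i|\log(\tilde\lambda_i/\lambda_i)|=o_p(1/\log N_0)$. Put $r_\pm=(1\pm1/\log N_0)/2$. Since $\lambda_{\max}/(\log N_0)^2\to\infty$, the statistic (S11) tends to zero on $\{\lambda_{\rm one}<r_-\lambda_{\max}\}$. It tends to $-\infty$ on $\{\lambda_{\rm one}\ge r_+\lambda_{\max}\}$.

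Let $\bar\Phi$ be the standard normal tail and $\omega=(\log\lambda_{\max}-\mu)/\sigma$. Then $N_0\bar\Phi(\omega)$ converges in distribution to a standard exponential variable $\mathcal E$, and $\omega=(2\log N_0)^{1/2}+o_p(1)$.

Put $s=-\sigma^{-1}\log r_\pm=\sigma^{-1}\log2+O(1/\log N_0)$. Given $\omega$, the variable $M(r_\pm)-1$ is binomial with success probability $\{\bar\Phi(\omega-s)-\bar\Phi(\omega)\}/\{1-\bar\Phi(\omega)\}$. Mills' ratio gives

$$
\bar\Phi(\omega-s)/\bar\Phi(\omega)=\{1+o_p(1)\}e^{s\omega-s^2/2}=\{1+o_p(1)\}/\epsilon_{\rm s}.
$$

The conditional mean of $M(r_\pm)$ diverges, so $\epsilon_{\rm s}M(r_\pm)\overset d\to\mathcal E$. For both signs, (S12) tends to $E(e^{-\tau\mathcal E})=1/(1+\tau)$. This proves (a).

*Step 4: the exponential case.* By (S10), $\tilde\beta\to\beta_0$ in probability. With one covariate, $\tilde\lambda_i=b_1\lambda_i^{b_2}$ for all $i$, where $b_1,b_2\to1$ in probability.

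Under (E), $N_0^{-1/\gamma}\lambda_{\max}$ is bounded away from zero in probability. The expected number of rates above any fixed multiple of $N_0^{1/\gamma}$ is bounded. Hence $M(1/3)=O_p(1)$, and (S12) gives $\lambda_{\rm one}<\lambda_{\max}/3$ w.p.a.1. Then $\tilde\lambda_{\rm one}\le0.4\tilde\lambda_{\max}$ and $\tilde\lambda_{\max}\ge N_0^{1/(2\gamma)}$ w.p.a.1, so (S11) tends to zero.

Finally, suppose that the test were consistent against arbitrarily small fixed proportions. A diagonal sequence would then have $\epsilon_0\to0$ and rejection probability tending to one, contradicting what has just been shown. ∎

## References

Battey, H., McCullagh, P. and Xiang, D. (2024). Non-standard boundary behaviour in two-component mixture models. arXiv:2407.20162.

Böhning, D. and van der Heijden, P. G. M. (2019). The identity of the zero-truncated, one-inflated likelihood and the zero-one-truncated likelihood for general count densities with an application to drink-driving in Britain. *Annals of Applied Statistics* 13.

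Ditzhaus, M. and Janssen, A. (2018). Detectability of nonparametric signals: higher criticism versus likelihood ratio. *Electronic Journal of Statistics* 12. arXiv:1709.07264.

Freedman, D. A. (2007). How can the score test be inconsistent? *The American Statistician* 61.

Godwin, R. T. and Böhning, D. (2017). Estimation of the population size by using the one-inflated positive Poisson model. *Journal of the Royal Statistical Society, Series C* 66.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory* 21.

Li, P., Chen, J. and Marriott, P. (2009). Non-finite Fisher information and homogeneity: an EM approach. *Biometrika* 96.

Liu, Y., Li, P., Liu, Y. and Zhang, R. (2022). Semiparametric empirical likelihood inference for abundance from one-inflated capture–recapture data. *Biometrical Journal* 64. arXiv:2507.10388.

Liu, Y., Li, P. and Qin, J. (2017). Maximum empirical likelihood estimation for abundance in a closed population from capture-recapture data. *Biometrika* 104.

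Liu, Y., Liu, Y., Li, P. and Qin, J. (2018). Full likelihood inference for abundance from continuous time capture–recapture data. *Journal of the Royal Statistical Society, Series B* 80.

Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). Combining e-values using demi-supermartingales. arXiv:2603.10329.

Sanathanan, L. (1972). Estimating the size of a multinomial population. *Annals of Mathematical Statistics* 43.

Self, S. G. and Liang, K.-Y. (1987). Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. *Journal of the American Statistical Association* 82.

Shedden, M. and Ekvall, K. O. (2026). Near-boundary asymptotics for profile score statistics. arXiv:2610.33912.

Smith, R. L. (1985). Maximum likelihood estimation in a class of nonregular cases. *Biometrika* 72.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics* 23.
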